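# State Augmented Uncertainty: Adaptation Cannot Enlarge Structured Robustness Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard problem in robust control is to stabilize a linear plant connected to several norm-bounded dynamic uncertainties. Whether nonlinear or adaptive controllers tolerate larger uncertainties than linear time-invariant (LTI) ones has been asked since the 1980s. Known answers cover a single uncertainty block, or arbitrarily fast uncertainty and controllers that forget their past. We answer the question in discrete time for all causal output feedback controllers, any number of full blocks, and every positive bound on their rate of variation. The best margin is the LTI margin, and beyond it no controller can even keep the signals bounded. In particular, no controller beats the global optimum of $D$–$K$ synthesis, however slowly the uncertainty is allowed to vary. The proof brings state augmentation from constrained reinforcement learning to the design of the uncertainty, which carries Lagrange multipliers as its state and updates them while the loop runs.

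## I. Introduction

There are two ways of handling an imperfect model. A robust controller guards against all modeling errors at once, while an adaptive controller learns about the error that is present. When errors enter at several points of a system, the usual robust design is $D$–$K$ synthesis, which searches for an LTI controller and a weight for each error [1]. The resulting test is exact for a given LTI controller and arbitrarily slowly varying errors [2]. Slow variation, however, is where one expects learning to pay off. This paper asks whether it does.

To show that it does not, one must construct a destabilizing uncertainty for every controller. This is a constrained problem. Each block must inject enough energy to sustain an instability, and no block may inject more than it receives. The weights of $D$–$K$ synthesis are the Lagrange multipliers of these constraints. Two obstacles arise.

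**(O1)** A disturbance that is optimal for fixed multipliers balances the *weighted sum* of the energies, but it may overdraw an individual block (Example 1).

**(O2)** The classical remedy is to concatenate experiments whose deficits cancel [3], [4]. This requires the controller to respond to each experiment as it would from rest, which an adaptive controller need not do.

Calvo-Fullana, Paternain, Chamon and Ribeiro [5] met the analogue of (O1) in constrained reinforcement learning. They made the multipliers part of the state, prepared a policy for each multiplier, and ran the dual dynamics during execution. The trajectory is then feasible although the individual policies are not. Applied to the uncertainty, this idea also removes (O2), because the multipliers react to what the controller actually does. Our contributions are as follows.

**(C1)** For every positive rate of variation, arbitrary causal controllers and LTI controllers have the same optimal robustness margin (Theorem 1). A similar statement holds for robust performance (Proposition 2).

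**(C2)** Beyond this margin, a single state augmented disturbance policy defeats every controller without knowing it. Its trajectories are always consistent with an admissible uncertainty and are almost surely unbounded (Section II-A).

### A. Related Work

For one unstructured block, nonlinear and time-varying controllers offer no advantage [6]–[8]. These works drew attention to structured uncertainty as the possible source of one. For real parameters an advantage does exist. Periodic control improves gain margins [9], and nonlinear feedback outperforms linear feedback against memoryless time-varying parameters [10].

For structured dynamic uncertainty and a fixed LTI loop, constant weights are exact when variation is unrestricted [3], [4], and frequency-dependent weights are exact in the slow limit [2]. Converse small-gain results extend to nonlinear systems with fading memory [11].

The closest result is due to Savkin and Petersen [12]. In continuous time, they show that absolute stabilizability by nonlinear control implies absolute stabilizability by linear control. Their uncertainty has no rate bound, their notion of stability includes a uniform energy estimate, and their controllers are time-invariant systems whose state returns to rest. This excludes a controller that retains a parameter estimate. We are not aware of an earlier result for several blocks and unrestricted controllers, with or without a rate bound.

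Several of our tools are classical. Steering a vector payoff by switching between scalarized strategies goes back to Blackwell [13], and to [14] for dynamical systems. The use of Arveson's distance formula [15], [16] in control follows [17]. Averaging a time-varying controller into an LTI one follows [18]. Causal interpolation under energy constraints is from [19], [20], and splitting energy into frequency bands is from [2]. Our accounting with stocks and prices resembles von Neumann's expanding economy [21].

## II. Robust Stabilization with Arbitrary Controllers

Let $\ell_2$ be the space of square-summable real vector sequences on $\mathbb Z$, with norm $\|\cdot\|$. Let $S$ be the unit delay and $P_T$ the truncation to $[0,T)$. An operator is *causal* if its output at time $t$ depends only on inputs at times $s\le t$, and *strictly causal* if it depends only on those at $s<t$. A bounded causal operator acts on any sequence that vanishes at all sufficiently negative times. Following [2], its rate of variation is
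$$\operatorname{var}(\Delta)=\|S\Delta-\Delta S\|.$$
LTI operators have variation zero. Contractions have variation at most $2$, and the variation of a product of contractions is at most the sum of their variations.

Consider the uncertain plant
$$
\begin{aligned}
x_{t+1}&=Ax_t+B_1w_t+B_2u_t+d^x_t,\\
z_t&=C_1x_t+D_{11}w_t+D_{12}u_t,\\
y_t&=C_2x_t+D_{21}w_t+d^y_t,
\end{aligned}\tag{1}
$$
$$w=r\Delta z+d^w.\tag{2}$$
Here $x_0=0$, all signals vanish for $t<0$, the noise is $d=(d^x,d^y,d^w)\in\ell_2$, and $r>0$ is the size of the uncertainty. The signals $z$ and $w$ are split into $m$ blocks $z_i$ and $w_i$ of arbitrary positive dimensions. For rates $\nu=(\nu_1,\dots,\nu_m)$, the admissible uncertainties are
$$
\boldsymbol\Delta_\nu=\{\operatorname{diag}(\Delta_1,\dots,\Delta_m):\ \Delta_i\text{ linear and causal},\ \|\Delta_i\|\le1,\ \operatorname{var}(\Delta_i)\le\nu_i\}.
$$

A *causal controller* is any sequence of functions $u_t=K_t(y_0,\dots,y_t)$. No continuity, time invariance or bound on memory is imposed. We write $\mathcal K$ for the set of finite-dimensional LTI controllers that internally stabilize (1). For $K\in\mathcal K$, the closed-loop transfer function from $w$ to $z$ is $G_K$.

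A *weight* is a filter $\psi=\operatorname{diag}(\psi_iI)$ in which each $\psi_i$ is scalar, real rational, causal and stable, with a causal and stable inverse. A pair of weights $(\psi,\chi)$ is *valid* if $\|\chi\Delta\psi^{-1}\|\le1$ for all $\Delta\in\boldsymbol\Delta_\nu$. Define
$$
\gamma(\nu)=\inf\{\|\psi G_K\chi^{-1}\|_\infty:\ K\in\mathcal K,\ (\psi,\chi)\text{ valid}\}.\tag{3}
$$
This quantity involves only LTI controllers, yet it determines what any controller can do.

**Theorem 1.** *Assume that*

**(A1)** *$(A,B_2)$ is stabilizable and $(C_2,A)$ is detectable;*

**(A2)** *$\nu_i>0$ for every $i$.*

*Then the following hold.*

*(a) If $r\gamma(\nu)<1$, there are $K\in\mathcal K$ and $C<\infty$ such that, for all $\Delta\in\boldsymbol\Delta_\nu$ and $d\in\ell_2$, the loop has a unique solution and*
$$\|x\|+\|u\|+\|w\|\le C\|d\|.$$

*(b) If $r\gamma(\nu)>1$, then for every causal controller there are a strictly causal $\Delta\in\boldsymbol\Delta_\nu$ and a noise $d$ for which*
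$$
(u,y)\text{ is unbounded},\qquad\text{or}\qquad z\notin\ell_2\text{ and }w\text{ is unbounded}.\tag{4}
$$
*The pair $(\Delta,d)$ can be chosen with $\|d\|$ arbitrarily small.*

*Proof.* See Appendix A. ∎

The optimal margin is therefore $1/\gamma(\nu)$ for both classes of controllers. It is also insensitive to the definition of stability. Part (a) gives a uniform gain, while part (b) rules out mere boundedness, even with a bound that depends on $\Delta$ and $d$. Allowing a long and costly learning transient does not help.

### A. Augmenting the State of the Uncertainty

We now describe the policy behind part (b). Since $r\gamma(\nu)>1$, we can fix $\rho\in(0,1)$ and $\kappa>1$, and then $\eta\in(0,1)$, such that
$$
\kappa^2<\rho r\gamma(\nu),\qquad (1-\eta)^2(1+2\kappa^2\eta)>1.\tag{5}
$$
By (A2), we can also fix an integer $J$ and $\theta>0$ such that
$$
\rho+\theta\le1,\qquad \rho\big(\nu_i+8/\sqrt J\big)+2\theta\le\nu_i\quad\text{for all }i.\tag{6}
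$$

**Change of variables.** Choose $F$ and $L$ so that $A+B_2F$ and $A+LC_2$ are stable. With $\hat x_0=0$, define
$$
e_t=y_t-C_2\hat x_t,\qquad v_t=u_t-F\hat x_t,\qquad \hat x_{t+1}=A\hat x_t+B_2u_t-Le_t.
$$
We only use noises of the form $d^y=n$, $d^x=-Ln$. The error $x-\hat x$ then has state matrix $A+LC_2$ and is driven by $w$ alone. Hence
$$
e=G_3w+n,\qquad z=G_1w+G_0n+G_2v,\tag{7}
$$
with $G_0,\dots,G_3$ causal, stable and rational. This is the Youla parametrization, and we use three of its properties.

- Under any causal controller, $v_t$ is a function of $e_0,\dots,e_t$, by induction on $t$.
- If $Q$ is a real causal finite impulse response (FIR) filter, then $v=Qe$ defines a controller $K\in\mathcal K$ with $G_K=G_1+G_2QG_3$.
- If $(u,y)$ is bounded then so is $v$, because $\hat x_{t+1}=(A+LC_2)\hat x_t+B_2u_t-Ly_t$.

**Multipliers.** For $j=1,\dots,J$, let $\zeta_j=e^{2\pi\mathrm ij/J}$. Define band filters and accumulated band energies by
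$$
H_j=\frac1J\sum_{s=0}^{J-1}\zeta_j^{-s}S^s,\qquad E_j(f;t)=\sum_{s<t}|(H_jf)_s|^2.
$$
Discrete Fourier orthogonality and a geometric sum give
$$
\sum_jH_j^*H_j=I,\qquad (S-\zeta_j)H_j=\frac{\zeta_j}{J}(S^J-I).\tag{8}
$$

A multiplier is a vector $\lambda=(\lambda^z_{ij},\lambda^w_{ij})\in(0,\infty)^{2mJ}$. It prices the energy of each block in each band. Let $\Psi$ be the real FIR filter that stacks the real and imaginary parts of the signals $\sqrt{\lambda^z_{ij}}\,H_jz_i$. Define $\Xi$ in the same way from $\sqrt{\lambda^w_{ij}}\,H_jw_i$.

By (8), each diagonal block of $\Psi(\omega)^*\Psi(\omega)$ and of $\Xi(\omega)^*\Xi(\omega)$ is the identity times a positive even trigonometric polynomial. The Fejér–Riesz theorem therefore gives weights $\psi,\chi$ with
$$
|\psi(\omega)c|=|\Psi(\omega)c|,\qquad |\chi(\omega)c|=|\Xi(\omega)c|\tag{9}
$$
for all frequencies $\omega$ and all vectors $c$ of matching dimension.

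If no LTI controller performs well at these prices, the next lemma provides a finite experiment that is profitable against every controller after every history.

**Lemma 1.** *Suppose that $\inf_{K\in\mathcal K}\|\psi G_K\chi^{-1}\|_\infty>\kappa$, and let $\varepsilon>0$. There are a horizon $T$ and a pair $(w^\circ,n^\circ)$ supported on $[0,T)$, called a probe, with*
$$\|\Xi w^\circ\|^2+\varepsilon^{-1}\|n^\circ\|^2=\eta\tag{10}$$
*and the following property. Fix any causal controller, any time $\tau\ge0$, and any values of $(w,n)$ before $\tau$. Drive (1) on $[\tau,\tau+T)$ by $(w,n)=\pm S^\tau(w^\circ,n^\circ)$, and let*
$$R^\pm=\sum_{t=\tau}^{\tau+T-1}\Big(|(\Psi z)_t|^2+\frac\varepsilon T|v_t|^2\Big)$$
*be the two outcomes. Then $R^++R^-\ge2\kappa^2\eta$.*

*Proof.* See Appendix A-C. ∎

As in [5], the policy has two phases. The first assigns an activity to every multiplier.

> **Algorithm 1: Design phase.** The inputs are $\lambda$ and $\varepsilon>0$.
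>
> 1. Form $\Psi,\Xi,\psi,\chi$ and $\alpha=\sup_{\Delta\in\boldsymbol\Delta_\nu}\|\chi\Delta\psi^{-1}\|$.
> 2. If $\rho r\alpha>\kappa$, return a *conversion*. This is an operator $\Delta'\in\boldsymbol\Delta_\nu$, a horizon $T$, and a signal $f$ supported on $[0,T)$, with $\|\Psi f\|^2=\eta$ and $\|\rho rP_T\Xi\Delta'f\|^2\ge\kappa^2\eta$.
> 3. Otherwise, return a probe from Lemma 1.

Both steps are possible. In Step 2, (9) gives $\Delta'$ and $f$ with $\|\rho r\Xi\Delta'f\|>\kappa\|\Psi f\|$. By density, $f$ can be taken finitely supported. Since $\boldsymbol\Delta_\nu$ is invariant under conjugation by $S$, we can shift the support to nonnegative times. We then take $T$ large and normalize. In Step 3, the pair $(\psi,\rho r\chi/\kappa)$ is valid. Hence $\|\psi G_K\chi^{-1}\|_\infty\ge\rho r\gamma(\nu)/\kappa>\kappa$ for all $K\in\mathcal K$, and Lemma 1 applies.

The second phase moves energy around the cycle
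$$z\ \longrightarrow\ p\ \xrightarrow{\ \text{conversions}\ }\ q\ \longrightarrow\ \bar w\ \xrightarrow{\ \text{probes}\ }\ z.$$
The signals $p$ and $q$ are internal to the uncertainty. They take values in Hilbert direct sums of copies of the spaces of $z$ and $w$, respectively. We call these copies *lanes* and index them by $k=-1,0,1,\dots$

Fix $\delta>0$. Each block has two seeds $z_i^0$ and $q_i^0$, which are pulses of magnitude $\delta$ at time $-J$, with $q_i^0$ in lane $-1$. At the start $t_k$ of epoch $k$, the unspent energies, or *stocks*, are
$$
\begin{aligned}
b^z_{ij,k}&=E_j(z_i+z_i^0;t_k)-E_j(p_i;t_k),\\
b^w_{ij,k}&=E_j(q_i+q_i^0;t_k)-E_j(\bar w_i;t_k).
\end{aligned}\tag{11}
$$
At $t_0=0$, every entry of the vector $b_0$ equals $\delta^2/J$. Let $h_k\ge0$ and $c_k\ge0$ collect the increments over epoch $k$ of the first and second terms in (11). They are the energy harvested and the energy consumed. The multiplier is the entrywise reciprocal $\lambda_k=1/b_k$, so the dual dynamics are
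$$
\frac1{\lambda_{k+1}}=\frac1{\lambda_k}+h_k-c_k.\tag{12}
$$

> **Algorithm 2: Execution phase.** The signals $p,q,\bar w,n,\beta$ are zero unless assigned. For $k=0,1,\dots$:
>
> 1. Call Algorithm 1 with $\lambda_k$ and $\varepsilon_k=\delta^22^{-k}$, and let $T_k$ be the horizon returned. Set $\tau_k=t_k+J$ and $t_{k+1}=\tau_k+T_k+J$.
> 2. For a conversion, put $S^{\tau_k}f$ in lane $k$ of $p$ and $\rho rS^{\tau_k}\Delta'f$ in lane $k$ of $q$.
> 3. For a probe, draw an independent fair sign $\sigma_k$. Set $(\bar w,n)=\sigma_kS^{\tau_k}(w^\circ,n^\circ)$ on this epoch.
> 4. For each block $i$, let $l$ be the number of its earlier *bursts*. If $\sum_{t<t_k}(|z_{i,t}|^2-|\beta_{i,t}|^2)\ge4^l$, emit a burst $\beta_{i,t_k}$ of magnitude $2^l$.
> 5. Drive (1) on $[t_k,t_{k+1})$ with $w=\bar w+r\theta\beta$ and noise $n$. Update the multiplier by (12).

Only the probes and the bursts reach the plant. The bursts serve to turn infinite energy into unbounded amplitude. The algorithm observes $z$ and has no other information about the controller.

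## III. Discussions and Implications

A plant without dynamics already shows why the multipliers must move.

**Example 1** (*Routing problem*). Take two scalar blocks and
$$z_1=u,\qquad z_2=w_1+w_2-u,\qquad y=w+d^y.$$
The controller sees the disturbance and divides $w_1+w_2$ between the two blocks.

Fix prices $\lambda_1,\lambda_2>0$ and take $w$ proportional to $(1/\lambda_1,1/\lambda_2)$. By the Cauchy–Schwarz inequality, every $u$ gives
$$
\lambda_1z_1^2+\lambda_2z_2^2\ \ge\ \frac{(w_1+w_2)^2}{1/\lambda_1+1/\lambda_2}\ =\ \lambda_1w_1^2+\lambda_2w_2^2.\tag{13}
$$
For $r>1$, the uncertainty thus makes a weighted profit at every step. It still cannot keep doing so, because under $u=0$ block 1 spends energy and receives none.

**Remark 1.** No disturbance of infinite energy fixed in advance works against all controllers in Example 1. If $w_i\notin\ell_2$, then one of the controllers $u=0$ and $u=y_1+y_2$ makes $z_i\in\ell_2$, which contradicts (2).

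### A. Relation to D–K Synthesis

Let $\gamma_{\rm dyn}=\inf\|DG_KD^{-1}\|_\infty$, taken over $K\in\mathcal K$ and weights $D$. This is the global optimum that $D$–$K$ iteration seeks. Let $\gamma_{\rm const}$ be the same infimum over constant weights.

**Proposition 1.** *For every $\nu$ we have $\gamma_{\rm dyn}\le\gamma(\nu)\le\gamma_{\rm const}$. Moreover, $\gamma(\nu)\to\gamma_{\rm dyn}$ as $\max_i\nu_i\to0$, and $\gamma(\nu)=\gamma_{\rm const}$ when all $\nu_i\ge2$.*

*Proof.* See Appendix B. ∎

Thus no causal controller tolerates a radius larger than $1/\gamma_{\rm dyn}$ at any positive rate of variation. LTI controllers approach this radius as the rate tends to zero. This extends the exactness results of [2]–[4] from LTI loops to synthesis over all feedback laws.

### B. Robust Performance

Adaptive controllers are often judged by a gain bound with an additive term that pays for learning. Such a term buys no improvement here. Regard $w_m$ as an external input and $z_m$ as a performance output, and set $\nu_m=2$.

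**Proposition 2.** *Assume (A1)–(A2), and let $g<1$. Suppose that a causal controller has the following two properties at radius $1$, for all admissible strictly causal $\Delta_1,\dots,\Delta_{m-1}$, all $d\in\ell_2$ and all inputs $w_m$:*

1. *$\sup_T\big(\|P_Tz_m\|-g\|P_Tw_m\|\big)<\infty$;*
2. *$(u,y,w)$ is bounded whenever $w_m\in\ell_2$.*

*Then, for every $r<1$, some $K\in\mathcal K$ is robustly stabilizing at radius $r$ and has worst-case gain at most $1/r$ from $w_m$ to $z_m$.*

*Proof.* See Appendix B. ∎

### C. Dual Dynamics and Memory

In [5], the multipliers record constraint deficits and are updated additively. The analysis there uses a strictly feasible policy and bounded rewards. Neither is available to us, since the controller may starve a block forever or flood it with energy.

The reciprocal update (12) handles both cases. An activity whose total price is at most $\eta$ consumes at most a fraction $\eta$ of each stock. A starved block therefore becomes expensive and is used less, but is never overdrawn.

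The construction also shows where the theorem stops. The uncertainty stores energy, so it is dynamic and its memory is not bounded. We make no claim about real parameters, repeated blocks, exactly time-invariant blocks, or the boundary case $r\gamma(\nu)=1$.

## IV. Worked Example

Consider Example 1 with $\nu_1=\nu_2=2$. Every $G_K(\omega)$ has the left eigenvector $(1,1)$ with eigenvalue $1$, and the controller $u=(y_1+y_2)/2$ gives $\|G_K\|_\infty=1$. Hence $\gamma(\nu)=1$.

For $r>1$, state augmentation has a closed form here that needs no bands, conversions or signs. Start from $b_{i,0}=\delta^2$, take $\eta=(r^2-1)/(2r^2)$, and set
$$
w_{i,t}=b_{i,t}\sqrt{\frac{\eta}{b_{1,t}+b_{2,t}}},\qquad b_{i,t+1}=b_{i,t}-w_{i,t}^2+r^2z_{i,t}^2.
$$
Since $w_{i,t}^2\le\eta b_{i,t}$, we have $\sum_{s\le t}w_{i,s}^2\le\delta^2+r^2\sum_{s<t}z_{i,s}^2$. By Lemma 2(a) below, the trajectory satisfies (2) with an admissible $\Delta$ and $\|d_i^w\|\le\delta$.

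Applying (13) with $\lambda_i=1/b_{i,t}$ shows that $b_{1,t}b_{2,t}$ grows at each step by a factor of at least $(1-\eta)(1+r^2\eta)=(r^2+1)^2/(4r^2)$. Consequently,
$$
(w_{1,t}+w_{2,t})^2=\eta(b_{1,t}+b_{2,t})\ge2\eta\delta^2\Big(\frac{r^2+1}{2r}\Big)^t
$$
against every controller. Each step uses one of the fixed-price disturbances of Section III. The dual dynamics make their succession feasible.

## V. Conclusions

Against structured dynamic uncertainty with any positive rate of variation, nonlinear and adaptive controllers have the same optimal margin as LTI controllers. The proof treats the worst-case uncertainty as a constrained agent whose state includes its Lagrange multipliers. This replaces time sharing, and so removes the need for the controller to forget. Repeated blocks, continuous time, and uncertainties with a prescribed memory bound are natural next cases.

## Appendix A: Proof of Theorem 1

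Part (a) is a small-gain argument. Choose $K\in\mathcal K$ and a valid pair with $r\|\psi G_K\chi^{-1}\|_\infty<1$. Write $z=G_Kw+G'd$, where $G'$ is causal and stable. Then (2) becomes
$$
\chi w=r(\chi\Delta\psi^{-1})(\psi G_K\chi^{-1})\chi w+\chi(r\Delta G'd+d^w).
$$
The operator acting on $\chi w$ on the right is causal, and its norm is below one uniformly in $\Delta$. Its Neumann series gives existence, uniqueness and a uniform bound on $w$. Internal stability then bounds $x$ and $u$.

For part (b), fix a causal controller and run Algorithm 2. We first show that every trajectory is feasible, then that (4) holds almost surely. Choosing one such trajectory, with $\delta$ small, proves the theorem. The last subsection supplies the proof of Lemma 1.

### A. Feasibility of the Trajectories

**Lemma 2.** *Let $f$ and $g$ be sequences with values in Hilbert spaces, both vanishing at all sufficiently negative times.*

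*(a) If $\sum_{s\le t}|g_s|^2\le\sum_{s\le t}|f_s|^2$ for all $t$, then $g=\Gamma f$ for a causal linear contraction $\Gamma$.*

*(b) If $f$ and $g$ are real and $E_j(g;t+J)\le E_j(f;t)$ for all $j$ and $t$, then $g=\Lambda f$ for a real, strictly causal linear contraction $\Lambda$ with $\operatorname{var}(\Lambda)\le4/\sqrt J$.*

*Proof.* (a) Lay consecutive intervals $I_t$ of lengths $|f_t|^2$ along $[0,\infty)$, starting from $0$. The map
$$
U_fa=\sum_{t:f_t\ne0}\frac{\langle f_t,a_t\rangle}{|f_t|^2}\,\mathbf 1_{I_t}
$$
is a linear contraction from square-summable sequences into $L_2[0,\infty)$. Define $I'_t$ and $U_g$ from $g$ in the same way, and set $\Gamma=U_g^*U_f$.

Then $(\Gamma a)_t$ is $g_t$ times the mean of $U_fa$ over $I'_t$, and is zero if $g_t=0$. By hypothesis, $I'_t\subset\bigcup_{s\le t}I_s$. Hence $\Gamma$ is causal and $\Gamma f=g$.

(b) By (a), there are causal contractions $\Gamma_j$ with $\Gamma_jH_jf=S^{-J}H_jg$. Set
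$$\Lambda=S^J\sum_jH_j^*\Gamma_jH_j.$$
The first identity in (8) shows that $\Lambda$ is a contraction and that $\Lambda f=g$. It is strictly causal because $S^JH_j^*$ is. Furthermore,
$$
S\Lambda-\Lambda S=S^J\sum_jH_j^*(S-\zeta_j)\Gamma_jH_j-S^J\sum_jH_j^*\Gamma_j(S-\zeta_j)H_j.
$$
The scalar filters $H_j^*(S-\zeta_j)$ and $(S-\zeta_j)H_j$ have frequency responses of the same modulus, which is at most $2/J$ by (8). Each sum is therefore a row or column operator of norm at most $2/\sqrt J$ composed with contractions.

Finally, replace $\Lambda$ by $a\mapsto\operatorname{Re}\Lambda a$ on real signals. This preserves all the stated properties. ∎

**Proposition 3.** *The stocks in Algorithm 2 remain positive. Every trajectory satisfies (2) for some strictly causal $\Delta\in\boldsymbol\Delta_\nu$, with $\|d\|\le C\delta$ for a constant $C$ that depends only on $L$, $r$ and $m$.*

*Proof.* Suppose that $b_k>0$. The signal added to $p$ or $\bar w$ in epoch $k$ is supported, after filtering by any $H_j$, in $[\tau_k,t_{k+1})$. Hence $\lambda_k^\top c_k$ equals $\|\Psi f\|^2$ for a conversion and $\|\Xi w^\circ\|^2$ for a probe. In both cases
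$$\lambda_k^\top c_k\le\eta.\tag{14}$$
Since $\lambda_k=1/b_k$, this gives $c_k\le\eta b_k$ entrywise. Thus $b_{k+1}\ge(1-\eta)b_k>0$.

Let $t_k<t\le t_{k+1}$. Then $t+J\le\tau_{k+1}$, and $H_jp_i$ vanishes on $[t_{k+1},\tau_{k+1})$. Therefore
$$
E_j(p_i;t+J)\le E_j(p_i;t_{k+1})\le E_j(p_i;t_k)+b^z_{ij,k}\le E_j(z_i+z_i^0;t).
$$
For $t\le0$ the left side is zero. The same argument gives $E_j(\bar w_i;t+J)\le E_j(q_i+q_i^0;t)$ for all $t$. Lemma 2(b) now yields
$$p_i=\Lambda_i^{\rm in}(z_i+z_i^0),\qquad \bar w_i=\Lambda_i^{\rm out}(q_i+q_i^0).$$

Let $\tilde\Delta_i$ act on lane $k$ as $S^{\tau_k}\Delta_i'S^{-\tau_k}$ if epoch $k$ is a conversion with operator $\Delta'$, and as zero on all other lanes. As a direct sum, $\tilde\Delta_i$ is a causal contraction with variation at most $\nu_i$. By construction, $q_i=\rho r\tilde\Delta_ip_i$.

Step 4 ensures that $\sum_{s\le t}|\beta_{i,s}|^2\le\sum_{s<t}|z_{i,s}|^2$. Lemma 2(a) thus gives $\beta_i=\Gamma_iSz_i$ for a causal contraction $\Gamma_i$. Combining these identities, $w=\bar w+r\theta\beta$ satisfies (2) with
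$$
\Delta_i=\rho\,\Lambda_i^{\rm out}\tilde\Delta_i\Lambda_i^{\rm in}+\theta\,\Gamma_iS,\qquad
d_i^w=\Lambda_i^{\rm out}\big(\rho r\tilde\Delta_i\Lambda_i^{\rm in}z_i^0+q_i^0\big).
$$
This operator is strictly causal. Its norm is at most $\rho+\theta$, and its variation is at most $\rho(\nu_i+8/\sqrt J)+2\theta$. By (6), $\Delta\in\boldsymbol\Delta_\nu$.

The noise $d^w=w-r\Delta z$ vanishes at negative times, and $\|d_i^w\|\le(r+1)\delta$. By (10), $\|n\|^2\le\sum_k\eta\varepsilon_k\le2\delta^2$. These bounds give $\|d\|\le C\delta$. ∎

Because $\Delta$ is strictly causal, the loop equations determine $x_t,w_t,y_t,u_t,z_t$ successively. The trajectory of Algorithm 2 is therefore the unique closed-loop solution for this $\Delta$ and $d$.

### B. Divergence of the Trajectories

**Proposition 4.** *The trajectory of Algorithm 2 satisfies (4) with probability one.*

*Proof.* Let $V_k$ be the sum of the logarithms of the entries of $b_k$. Entrywise, (12) gives
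$$
b_{k+1}/b_k=1-\lambda_kc_k+\lambda_kh_k\ge(1-\lambda_kc_k)(1+\lambda_kh_k).
$$
Multiply over the entries. Use (14), the bound $\prod(1-a_l)\ge1-\sum a_l$ for $a_l\in[0,1]$, and the bound $\prod(1+a_l)\ge1+\sum a_l$ for $a_l\ge0$. This yields
$$
V_{k+1}-V_k\ge\log(1-\eta)+\log(1+\lambda_k^\top h_k).\tag{15}
$$

For a probe, let $R_k$ be the minimum of $2\kappa^2\eta$ and the realized outcome in Lemma 1. For a conversion, let $R_k=\kappa^2\eta$. In both cases
$$
\lambda_k^\top h_k\ge R_k-\varepsilon_k\sup_t|v_t|^2.\tag{16}
$$
For a probe, this holds because $\lambda_k^\top h_k$ includes the energy of $\Psi z$ on the probe window. For a conversion, it includes the energy $\|\rho rP_T\Xi\Delta'f\|^2$ of lane $k$, which is orthogonal to the other lanes.

Let $\mathcal F_k$ be generated by the signs drawn before epoch $k$. The values of $(w,n)$ before $\tau_k$, including any burst at $t_k$, are $\mathcal F_k$-measurable. Lemma 1 therefore applies conditionally on $\mathcal F_k$. Its inequality survives capping each outcome at $2\kappa^2\eta$, so
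$$0\le R_k\le2\kappa^2\eta,\qquad \mathbb E[R_k\mid\mathcal F_k]\ge\kappa^2\eta.$$

Put $X_k=\log(1-\eta)+\log(1+R_k)$. The function $\log(1+\cdot)$ lies above its chord on $[0,2\kappa^2\eta]$. Hence, by (5),
$$
\mathbb E[X_k\mid\mathcal F_k]\ge\log(1-\eta)+\tfrac12\log(1+2\kappa^2\eta)>0.
$$
The $X_k$ are uniformly bounded. The strong law for martingale differences then gives $\sum_{k<N}X_k\to\infty$ almost surely.

Fix a trajectory in this event, and suppose that $(u,y)$ is bounded. Then $v$ is bounded. Since $\log(1+\cdot)$ is increasing and 1-Lipschitz on $[0,\infty)$, (15) and (16) imply
$$
V_N\ge V_0+\sum_{k<N}X_k-2\delta^2\sup_t|v_t|^2\ \longrightarrow\ \infty.
$$

If $z$ were in $\ell_2$, the representations in the proof of Proposition 3 would give $p$ and $q$ finite energy. The stocks (11), and hence $V_N$, would then be bounded above. So $z_i\notin\ell_2$ for some $i$.

Step 4 consequently emits infinitely many bursts in block $i$. Since $\bar w$ vanishes at every time $t_k$, the magnitude of $w_i$ takes all the values $r\theta2^l$. Thus $w$ is unbounded. ∎

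### C. Existence of Probes

We use the following finite-dimensional form of Arveson's distance formula [15], which also follows by iterating Parrott's theorem [16]. Let $\mathcal U_0\supset\dots\supset\mathcal U_T$ and $\mathcal Z_0\supset\dots\supset\mathcal Z_T$ be subspaces of Euclidean spaces $\mathcal U$ and $\mathcal Z$. Let $\Pi_t$ be the orthogonal projection onto $\mathcal Z_t^\perp$. Then every linear map $M:\mathcal U\to\mathcal Z$ satisfies
$$
\min\{\|M+Z\|:\ Z\,\mathcal U_t\subset\mathcal Z_t\text{ for all }t\}=\max_t\big\|\Pi_tM|_{\mathcal U_t}\big\|.\tag{17}
$$

*Proof of Lemma 1.* For a horizon $T$, let $\mathcal U$ be the space of pairs $(w,n)$ supported on $[0,T)$, with squared norm $\|\Xi w\|^2+\varepsilon^{-1}\|n\|^2$. Let $\mathcal Z$ be the space of pairs $(a,v)$ supported on $[0,T)$, with squared norm $\|a\|^2+(\varepsilon/T)\|v\|^2$. Following (7), define
$$
\begin{aligned}
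M(w,n)&=\big(P_T\Psi(G_1w+G_0n),\,0\big),\\
Nv&=(P_T\Psi G_2v,\,v),\\
Y(w,n)&=P_T(G_3w+n).
\end{aligned}
$$

For $0\le t\le T$, let $\mathcal U_t$ consist of the inputs whose image under $Y$ vanishes before time $t$. Let $\mathcal Z_t$ consist of the vectors $Nv$ with $v$ vanishing before $t$. The map $Y$ is onto, $N$ is injective, $\mathcal U_T=\ker Y$, and $\mathcal Z_0=\operatorname{ran}N$. The maps $Z$ allowed in (17) are therefore exactly the maps $NQ_TY$ with $Q_T$ block lower triangular.

*Step 1: the value of (17) exceeds $\kappa$ for large $T$.* Suppose instead that, for arbitrarily large $T$, some lower triangular $Q_T$ satisfies $\|M+NQ_TY\|\le\kappa$. Extend $Q_T$ by zero outside $[0,T)$. Taking $w=0$ gives $\|Q_T\|\le\kappa\sqrt T/\varepsilon$. Taking $n=0$ gives
$$
\|P_T\Psi(G_1+G_2Q_TG_3)w\|\le\kappa\|\Xi w\|\tag{18}
$$
for all $w$ supported on $[0,T)$. The operators are real, so (18) holds for complex $w$ as well.

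Let $\varphi$ be the unit-norm sequence that is proportional to $\sin(\pi(t+1)/(T+1))$ on $[0,T)$ and zero elsewhere. Then $\|S\varphi-\varphi\|\le\pi/T$. The isometries $W_\omega c=(\varphi_te^{\mathrm i\omega t}c)_t$ thus satisfy
$$\|S^sW_\omega-e^{-\mathrm i\omega s}W_\omega\|\le\pi|s|/T\qquad\text{for all }s\in\mathbb Z.$$
Summing over the impulse response of a fixed stable rational $G$, and over that of its adjoint, gives
$$
\|GW_\omega-W_\omega G(\omega)\|+\|W_\omega^*G-G(\omega)W_\omega^*\|=O(1/T),\tag{19}
$$
uniformly in $\omega$.

Now define
$$
Q(\omega)=W_\omega^*Q_TW_\omega=\sum_{s\le t}\varphi_t\varphi_s(Q_T)_{ts}\,e^{-\mathrm i\omega(t-s)}.
$$
This is a real causal FIR filter, so it defines a controller $K\in\mathcal K$. By (19) and the bound on $\|Q_T\|$,
$$
\Psi(\omega)G_K(\omega)=W_\omega^*\Psi(G_1+G_2Q_TG_3)W_\omega+O(T^{-1/2}).
$$
Since $W_\omega^*=W_\omega^*P_T$, (18) and (19) give, uniformly in $\omega$,
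$$|\Psi(\omega)G_K(\omega)c|\le\kappa|\Xi(\omega)c|+O(T^{-1/2})|c|.$$
By (9), $\|\psi G_K\chi^{-1}\|_\infty\le\kappa+O(T^{-1/2})$. For large $T$ this contradicts the hypothesis of the lemma.

*Step 2: construction of the probe.* Fix a $T$ for which (17) exceeds $\kappa$. There are an index $t^\circ$, an input $(w^\circ,n^\circ)\in\mathcal U_{t^\circ}$ of norm $\sqrt\eta$, and a unit vector $\xi\perp\mathcal Z_{t^\circ}$ such that
$$\langle\xi,M(w^\circ,n^\circ)\rangle>\kappa\sqrt\eta.$$
In particular, (10) holds.

Consider the two runs in the statement, and measure time from $\tau$. They share the same past. By (7), the difference between their signals $e$ on $[0,T)$ is $2Y(w^\circ,n^\circ)$, which vanishes before $t^\circ$. Causality of the controller implies that $v^+-v^-$ also vanishes before $t^\circ$.

Let $o^\pm\in\mathcal Z$ be the restrictions of $(\Psi z,v)$ to $[0,T)$ in the two runs, so that $R^\pm=\|o^\pm\|^2$. Again by (7),
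$$
o^+-o^-=2M(w^\circ,n^\circ)+N(v^+-v^-).
$$
The last term lies in $\mathcal Z_{t^\circ}$. Taking the inner product with $\xi$ gives $\|o^+-o^-\|\ge2\kappa\sqrt\eta$. Therefore
$$R^++R^-\ge\tfrac12\|o^+-o^-\|^2\ge2\kappa^2\eta.\qquad\blacksquare$$

## Appendix B: Proofs of Propositions 1 and 2

*Proof of Proposition 1.* A constant weight $D$ commutes with every $\Delta$. Hence $(D,D)$ is valid and $\gamma(\nu)\le\gamma_{\rm const}$.

Constant contractions are admissible, so every valid pair has $|\chi_i(\omega)|\le|\psi_i(\omega)|$. It follows that $\|\psi G_K\psi^{-1}\|_\infty\le\|\psi G_K\chi^{-1}\|_\infty$, which gives $\gamma_{\rm dyn}\le\gamma(\nu)$.

For the slow limit, fix a weight $D$ with impulse responses $D_{i,s}$. Since $\|S^s\Delta_i-\Delta_iS^s\|\le s\nu_i$, we have
$$\|D_i\Delta_i-\Delta_iD_i\|\le\nu_i\sum_ss|D_{i,s}|.$$
Thus $\|D\Delta D^{-1}\|\le a$, where $a=1+C_D\max_i\nu_i$ and $C_D$ depends only on $D$. The pair $(D,D/a)$ is valid, so $\gamma(\nu)\le a\|DG_KD^{-1}\|_\infty$. Letting $\max_i\nu_i\to0$ and then taking the infimum over $D$ and $K$ proves the limit.

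Finally, suppose that $\nu_i\ge2$. Let $f$ and $g$ be finitely supported unit signals, with $g$ supported after $f$. The rank-one contraction taking $f$ to $g$ is admissible in block $i$, so validity gives $\|\chi_ig\|\le\|\psi_if\|$. Both norms are shift invariant. By density,
$$\max_\omega|\chi_i(\omega)|\le\min_\omega|\psi_i(\omega)|.\tag{20}$$
If all $\nu_i\ge2$, choose constants $D_i$ between the two sides of (20). Then $\|DG_KD^{-1}\|_\infty\le\|\psi G_K\chi^{-1}\|_\infty$, and so $\gamma_{\rm const}\le\gamma(\nu)$. ∎

*Proof of Proposition 2.* Suppose that $\gamma(\nu)>1$, and apply Theorem 1(b) at radius $1$. On the resulting trajectory, (2) and the first property give
$$\|P_Tw_m\|\le\|P_Tz_m\|+\|d\|\le g\|P_Tw_m\|+C,$$
with $C$ independent of $T$. Hence $w_m\in\ell_2$. The second property now contradicts (4). Therefore $\gamma(\nu)\le1$.

Given $r<1$, choose $K\in\mathcal K$ and a valid pair with $r\|\psi G_K\chi^{-1}\|_\infty<1$. The proof of Theorem 1(a), with $\Delta_m=0$ and $d^w_m=w_m$, gives robust stability. When the other noises are zero, we have
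$$r^2\sum_i\|\psi_iz_i\|^2\le\sum_i\|\chi_iw_i\|^2,\qquad \|\chi_iw_i\|\le r\|\psi_iz_i\|\quad\text{for }i<m.$$
Thus $r\|\psi_mz_m\|\le\|\chi_mw_m\|$, and (20) yields $\|z_m\|\le\|w_m\|/r$. ∎
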